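# Exponential Lower Bounds for Simple Stochastic Games as Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *simple stochastic game* (SSG) can be read as a circuit of MIN, MAX and averaging gates in which feedback is allowed. Fix the game graph and let the input bits serve, unnegated, as payoffs of sinks. The game then computes a monotone Boolean function, accepting when its value exceeds $1/2$. This is the monotone form of Condon's randomized alternating machines. We prove that such a game needs $2^{\Omega(n^{1/3}/\log^{2/3} n)}$ positions to decide whether a bipartite graph on $n+n$ vertices has a perfect matching, even with arbitrary real transition probabilities. For an explicit function of $m$ bits in NP, the bound is $2^{\Omega(\sqrt m/\log m)}$. The first bound also applies to any SSG whose sinks carry the entries of an $n^2\times 2n$ matrix and whose value always differs from that of the matrix game by less than $1/(6n)$. Thus one simultaneous move has no small turn-based substitute. The bounds hold for all circuits with feedback and monotone real gates of bounded fan-in, provided that every stable solution gives the right answer. If only the least stable solution must be right, then $m$ such gates suffice for every monotone function of $m$ bits.

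*Keywords:* computational complexity, stochastic games, stable circuits, monotone circuits, perfect matching, fixed points

## 1. Introduction

In the stochastic games of Shapley [Sha53], two players move simultaneously. *Simple stochastic games* (SSGs) are a turn-based variant. A token travels on a directed graph, and each position belongs to the player MAX, to the player MIN, or to chance. When the token enters a sink, MIN pays MAX the amount written there, and an infinite play pays nothing. Condon [Con92] introduced these games as configuration graphs of space-bounded machines that both alternate and toss coins. Deciding whether the value exceeds $1/2$, the problem SSG-VALUE, is complete for such machines in logarithmic space.

A game is also a circuit. Each position becomes a gate that takes the maximum, the minimum or an average of its successors, and cycles of the graph become feedback. The value vector of the game is the least stable solution of this circuit. Tripathi, Valkanova and Kumar [TVK11] begin their analysis of the Hoffman–Karp algorithm with this description, the STABLE-CIRCUIT problem of Juba [Jub05]. They record two open directions: whether SSG-VALUE is easy, and whether it is hard for a natural class.

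The first direction has recently advanced. There are quasipolynomial algorithms [Ope26, SF26], and a later preprint announces polynomial-time approximation even for concurrent games [Pre26]. This paper concerns the second direction, in the form suggested by the circuit description: *what can a small game compute?* If sinks may carry input bits and their negations, games simulate all Boolean circuits, and explicit superpolynomial lower bounds are out of reach. We therefore let sinks carry unnegated inputs and constants. This is exactly how a game is used when it replaces a position of a larger game, since its inputs are then the values of other positions.

For acyclic circuits the question is well understood. Razborov [Raz85] proved a superpolynomial monotone lower bound for bipartite perfect matching by his method of approximations. Andreev [And85] and Alon and Boppana [AB87] obtained exponential bounds for functions in NP. Using robust sunflowers, Cavalar, Kumar and Rossman [CKR22] reached $2^{m^{1/2-o(1)}}$ for a function of $m$ bits, and Cavalar, Göös, Riazanov, Sofronova and Sokolov [CGRSS25] reached $2^{n^{1/3-o(1)}}$ for matching. Pudlák [Pud97] and Haken and Cook [HC99] proved exponential bounds for acyclic circuits with arbitrary monotone real gates.

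Feedback is harmless for Boolean gates, since $N$ rounds of unrolling evaluate $N$ gates. The approximation method is also known to apply to Boolean circuits with loops [NM95]. Averaging gates change this. Consider a chain of $N$ chance positions, each of which advances or returns to the start with equal probability, followed by a sink with payoff 1. Its value is 1, but $t$ rounds of unrolling give at most $t2^{-N}$. Nor do we know how to turn the fast algorithms above into monotone circuits. To our knowledge, no superpolynomial lower bound was known for SSGs computing an explicit function.

We prove the following for games with a fixed graph and unnegated inputs.

- Deciding bipartite perfect matching requires $2^{\Omega(n^{1/3}/\log^{2/3}n)}$ positions. This holds even if the game need only tell perfect matchings from graphs with a vertex cover of size at most $n/2$ (Theorem 3.9 and Corollary 3.11).
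- Andreev's function of $m$ bits requires $2^{\Omega(\sqrt m/\log m)}$ positions (Theorem 3.10).
- The matching bound extends to turn-based discounted and mean-payoff games. It also gives a space lower bound for monotone randomized alternating machines, with no restriction on time or error gap (Corollaries 3.12 and 3.13).
- The same bound holds for approximating the value of a matrix game to within less than $1/(6n)$, or the normalized value of an assignment problem to within less than $1/4$ (Corollary 3.14).

Bipartite matching has monotone linear programs of polynomial size [OP19]. So in this model, turn-based games cannot efficiently express linear programs or Shapley's games. These are bounds on the size of games, and they say nothing about the time needed to solve a given game. We do not claim that the exponents are optimal.

The method of approximations normally treats the gates in topological order and charges a small error to each. Following the iteration of a game would incur this charge exponentially many times. Instead, we make the approximation step order-preserving, and use Tarski's theorem to choose approximators for all gates at once. Each gate is then charged only once. On most positive inputs the approximators lie above the least stable solution, and on most negative inputs they lie below the greatest. For a discounted game these two solutions coincide.

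This fixed-point argument is the new ingredient. The use of sunflowers follows [Raz85, AB87, Ros14, CKR22], and the idea of treating all thresholds of a real gate together comes from [Pud97]. The labeling argument in Lemma 3.8 is that of [CGRSS25], applied to a different distribution of negative inputs.

## 2. Preliminaries

Logarithms are to base 2, and vectors and functions are compared coordinatewise. We fix a finite set $E$ of variables and identify an input $z\in\{0,1\}^E$ with the set $\{e \mid z_e=1\}$. Random sets are written in boldface.

### 2.1. Circuits with Feedback

**Definition 2.1 (circuits).** *A* circuit *of size $N$ and fan-in $d$ has $N$ gates, one of which is the output gate $o$. Each gate $g$ has $k\le d$ arguments and a nondecreasing function $\varphi_g:[0,1]^k\to[0,1]$. An argument is a gate, a variable, or a constant in $[0,1]$. Cycles are allowed. A gate is* nonexpansive *if $|\varphi_g(a)-\varphi_g(b)|\le\|a-b\|_\infty$ for all $a,b$.*

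**Definition 2.2 (stable solutions).** *For an input $z$, the* update function *$F_z:[0,1]^N\to[0,1]^N$ is defined as follows. The coordinate $F_z(v)_g$ is $\varphi_g$ applied to the arguments of $g$, where gates are read from $v$ and variables from $z$. A* stable solution *is a fixed point of $F_z$.*

**Fact 2.3 ([Tar55]).** *Let $I$ be finite and let $F:[0,1]^I\to[0,1]^I$ be order-preserving. Then $F$ has a least fixed point $\mu$ and a greatest fixed point $\nu$. Moreover, $F(v)\le v$ implies $\mu\le v$, and $v\le F(v)$ implies $v\le\nu$.*

No continuity is needed here. We write $\mu(z)$ and $\nu(z)$ for the least and greatest stable solutions on input $z$, and $\mu_o(z)$ and $\nu_o(z)$ for their values at the output gate.

**Definition 2.4 (separation).** *Let $X$ and $Y$ be sets of inputs. A circuit* separates *$X$ from $Y$ if $\mu_o(x)>\mu_o(y)$ for all $x\in X$ and $y\in Y$. It* firmly separates *$X$ from $Y$ if $\mu_o(x)>\nu_o(y)$ for all such $x$ and $y$.*

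Firm separation means that, for a suitable threshold, every stable solution gives the right answer. The two notions agree when stable solutions are unique, and in particular for acyclic circuits.

### 2.2. Games as Circuits

**Definition 2.5 (SSGs with inputs).** *A* SSG with inputs *is a directed multigraph whose vertices are sinks and* positions*, with one position designated as the start. Every position has two outgoing edges and is of type* MAX*,* MIN *or* AVE*. The edges leaving an* AVE*-position have real probabilities that sum to one. Each sink is labeled with a constant in $[0,1]$ or with a variable, and the label is its payoff. The* value *on input $z$ is the expected payoff from the start under optimal play, where an infinite play pays $0$. The game* accepts *$z$ if this value exceeds $1/2$.*

The circuit of a game has one gate for each position. Its gate functions are $\max\{a,b\}$, $\min\{a,b\}$ and $pa+(1-p)b$, all of which are nonexpansive. The start position is the output gate. The following characterization is standard.

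**Fact 2.6 (see [Con92, Jub05]).** *The value of a SSG on input $z$ equals $\mu_o(z)$ for its circuit.*

The model includes any preprocessing by AND and OR gates. It also includes moves that depend on the input. A move of MAX to $w$ that requires $z_e=1$ is expressed by $\min\{w,z_e\}$. A move of MIN to $w$ that requires $z_e=0$ is expressed by $\max\{w,z_e\}$.

### 2.3. Sunflowers

The next notion is due to Rossman [Ros14] in the case of product distributions.

**Definition 2.7 (sunflowers).** *Let $\mathbf y$ be a random set. A nonempty family $\mathcal F$ is a $(\mathbf y,\varepsilon)$-*sunflower *with* core *$K$ if $K$ is a proper subset of every member of $\mathcal F$ and*
$$\Pr[\text{some } M\in\mathcal F \text{ satisfies } M\subseteq K\cup\mathbf y]\ge 1-\varepsilon .$$

We use the robust sunflower lemma of Alweiss, Lovett, Wu and Zhang in its improved form.

**Lemma 2.8 ([ALWZ21, Rao20, BCW21]; see also [CKR22]).** *There is a constant $B\ge1$ with the following property. Let $k\ge1$ and $0<p,\varepsilon\le1/2$. Let $\mathbf u$ contain each element of a finite ground set independently with probability $p$. Then every family of at least $(Bp^{-1}\log(k/\varepsilon))^k$ sets of size $k$ contains a $(\mathbf u,\varepsilon)$-sunflower.*

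Table 1 collects the main notation.

| Notation | Meaning |
|---|---|
| $N$, $d$, $o$ | size, fan-in and output gate of a circuit |
| $F_z$ | update function on input $z$ |
| $\mu(z)$, $\nu(z)$ | least and greatest stable solutions |
| $\mathbf x$, $\mathbf y$ | random positive and negative test inputs |
| $\mathcal K_j$ | members of a family $\mathcal K$ with at most $j$ elements |
| $\hat\alpha$ | function on inputs represented by a table $\alpha$ |
| $R$ | compression map of Procedure 1 |

Table 1: Notation

## 3. Results

Section 3.1 reduces separation by games to firm separation. Section 3.2 constructs the approximation step, and Section 3.3 turns it into a lower bound criterion for circuits with feedback. Sections 3.4 and 3.5 contain the applications.

### 3.1. Two Properties of Stable Solutions

Lemma 3.1 is a circuit form of Condon's reduction to stopping games [Con92]. It needs no bound on the discount, because gate functions may involve arbitrary real numbers.

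**Lemma 3.1.** *If a circuit with nonexpansive gates separates $X$ from $Y$, then some circuit of the same size and fan-in firmly separates $X$ from $Y$.*

**Proof.** For $0<\lambda<1$, multiply every gate function by $1-\lambda$. The new update function $(1-\lambda)F_z$ is a contraction in the maximum norm, so it has exactly one fixed point $v^\lambda(z)$.

By Fact 2.3, $v^\lambda(z)\le w$ whenever $(1-\lambda)F_z(w)\le w$. This applies to $w=\mu(z)$, and to $w=v^{\lambda'}(z)$ for $\lambda'<\lambda$. Hence, as $\lambda$ decreases to $0$, the vector $v^\lambda(z)$ increases to a limit $v\le\mu(z)$. Since $F_z$ is continuous, $v=F_z(v)$, and therefore $v=\mu(z)$.

There are finitely many inputs. So for small enough $\lambda$ we have $v^\lambda_o(x)>v^\lambda_o(y)$ for all $x\in X$ and $y\in Y$. □ (Lemma 3.1)

Without firmness or a restriction on the gates, no lower bound is possible. In particular, feedback cannot in general be removed from monotone real circuits at a small cost.

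**Proposition 3.2.** *For every nonconstant monotone function $f:\{0,1\}^m\to\{0,1\}$, some circuit of size $m$ and fan-in two separates $f^{-1}(1)$ from $f^{-1}(0)$.*

**Proof.** Write $f$ as a conjunction of positive clauses $D_0,\dots,D_{t-1}\subseteq\{1,\dots,m\}$. Arrange $m$ gates in a ring. Gate $i$ reads the value $a$ of the preceding gate and the variable $b=z_i$. With $k=\lfloor ta\rfloor$, it returns $(k+1)/t$ if $k<t$, $i\in D_k$ and $b=1$. Otherwise it returns $k/t$. This function is nondecreasing in both arguments.

In a stable solution, every value is a multiple of $1/t$ and is at least the preceding value. So all gates have a common value $k/t$. Such a vector is stable exactly when $k=t$ or $z$ falsifies $D_k$. Thus the least stable solution equals $1$ exactly when $f(z)=1$. □ (Proposition 3.2)

### 3.2. An Order-Preserving Approximation

The following definition lists what we need from the test inputs.

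**Definition 3.3 (hard pairs).** *Let $\mathcal K$ be a family of subsets of $E$ that contains all singletons and is closed under taking subsets. Let $\mathbf x$ be a random member of $\mathcal K$, and let $\mathbf y$ be a random subset of $E$. For an integer $L\ge1$, the pair $(\mathbf x,\mathbf y)$ is $L$-*hard *if there are $\Delta,\varepsilon>0$ such that $\varepsilon|\mathcal K_L|\le2^{-L}$ and the following hold for every $1\le\ell\le L$.*

1. *Every $M\in\mathcal K$ of size $\ell$ satisfies $\Pr[M\subseteq\mathbf x]\le(4\Delta)^{-\ell}$.*
2. *Every family of at least $\Delta^\ell$ members of $\mathcal K$ of size $\ell$ contains a $(\mathbf y,\varepsilon)$-sunflower.*

For the rest of this subsection, fix an $L$-hard pair and an integer $1\le r\le L$. A *table of width $j$* is any function $\alpha:\mathcal K_j\to[0,1]$. It represents the nondecreasing function
$$\hat\alpha(z)=\max\{\alpha(K)\mid K\in\mathcal K_j,\ K\subseteq z\},\qquad z\subseteq E .$$
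Note that $\hat\alpha(z)\ge\alpha(\emptyset)$ for every $z$.

Procedure 1 compresses a table of width $L$ to a table of width $r$. It raises the entry of a set $K$ to any level that is almost always reached by a larger set inside $K\cup\mathbf y$, and then discards the large sets.

> **Procedure 1: Compression**
>
> **Input:** a table $\gamma$ of width $L$.
>
> For each $K\in\mathcal K_L$, in order of decreasing size:
>
> 1. For $z\subseteq E$, let $Z_K(z)=\max\{\beta(M)\mid M\in\mathcal K_L,\ K\subsetneq M\subseteq K\cup z\}$, where the maximum of the empty set is $0$.
> 2. Let $Q(K)$ be the largest $a$ with $\Pr[Z_K(\mathbf y)\ge a]\ge1-\varepsilon$.
> 3. Let $\beta(K)=\max\{\gamma(K),Q(K)\}$.
>
> **Output:** the restriction $R\gamma$ of $\beta$ to $\mathcal K_r$.

The number $Q(K)$ exists and lies in $[0,1]$, because $\varepsilon<1$ and $Z_K$ takes finitely many values in $[0,1]$. The first property of $R$ is the one that will let us handle feedback.

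**Lemma 3.4.** *If $\gamma\le\gamma'$, then $R\gamma\le R\gamma'$.*

**Proof.** Use primes for the run on $\gamma'$, and argue by downward induction on $|K|$. If $\beta\le\beta'$ on all sets larger than $K$, then $Z_K\le Z'_K$. Hence $Q(K)\le Q'(K)$, and so $\beta(K)\le\beta'(K)$. □ (Lemma 3.4)

Next we show that compression rarely raises the value on a negative input.

**Lemma 3.5.** *Let $\gamma$ be any table of width $L$, and let $\alpha=R\gamma$. Then $\Pr[\hat\alpha(\mathbf y)>\hat\gamma(\mathbf y)]\le2^{-r}$.*

**Proof.** For each $K$, the event $Z_K(\mathbf y)<Q(K)$ has probability at most $\varepsilon$. The union of these events has probability at most $\varepsilon|\mathcal K_L|\le2^{-r}$. Let $y$ lie outside this union.

Among the sets $K\in\mathcal K_L$ with $K\subseteq y$ and $\beta(K)=\hat\beta(y)$, choose one of largest size. Suppose that $\beta(K)>\gamma(K)$. Then $Z_K(y)\ge Q(K)=\beta(K)>0$. So some $M\in\mathcal K_L$ satisfies $K\subsetneq M\subseteq y$ and $\beta(M)\ge\beta(K)$, contrary to the choice of $K$. Therefore $\beta(K)=\gamma(K)$, and
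$$\hat\alpha(y)\le\hat\beta(y)=\gamma(K)\le\hat\gamma(y).$$
□ (Lemma 3.5)

On a positive input, compression rarely lowers the value. Moreover, the compressed table usually takes its minimum there.

**Lemma 3.6.** *Let $\gamma$ be any table of width $L$, and let $\alpha=R\gamma$. Then*
$$\Pr[\hat\alpha(\mathbf x)<\hat\gamma(\mathbf x)]\le2^{-r}\qquad\text{and}\qquad\Pr[\hat\alpha(\mathbf x)>\alpha(\emptyset)]\le1/3 .$$

**Proof.** Call a nonempty set $M\in\mathcal K_L$ *essential* if $\beta(M)>\beta(K)$ for every $K\subsetneq M$.

We first show that fewer than $\Delta^\ell$ essential sets have size $\ell$. Otherwise they contain a $(\mathbf y,\varepsilon)$-sunflower $\mathcal F$. Its core $K$ belongs to $\mathcal K_L$, since $\mathcal K$ is closed under subsets. Let $M_0$ minimize $\beta$ over $\mathcal F$. By Definition 2.7, $Z_K(\mathbf y)\ge\beta(M_0)$ with probability at least $1-\varepsilon$. Hence $\beta(K)\ge Q(K)\ge\beta(M_0)$. This is impossible, because $K\subsetneq M_0$ and $M_0$ is essential.

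By part 1 of Definition 3.3, the probability that $\mathbf x$ contains an essential set of size $\ell$ is therefore at most $4^{-\ell}$. Summing over $\ell$, it contains some essential set with probability at most $1/3$. It contains one with more than $r$ elements with probability at most $4^{-r}/3\le2^{-r}$.

Given $x$, choose a smallest $M\in\mathcal K_L$ with $M\subseteq x$ and $\beta(M)=\hat\beta(x)$. Then $M$ is empty or essential. If $x$ contains no essential set with more than $r$ elements, then $|M|\le r$, and so $\hat\alpha(x)=\hat\beta(x)\ge\hat\gamma(x)$. If $x$ contains no essential set at all, then $M=\emptyset$, and so $\hat\alpha(x)=\alpha(\emptyset)$. □ (Lemma 3.6)

### 3.3. A Lower Bound Criterion for Circuits with Feedback

We now approximate all gates simultaneously.

**Theorem 3.7.** *Let $(\mathbf x,\mathbf y)$ be $L$-hard. Let $X$ and $Y$ be sets of inputs with $\Pr[\mathbf x\in X]=1$ and $\Pr[\mathbf y\in Y]\ge1/2$. Suppose that a circuit of size $N$ and fan-in $d$*

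*(i) firmly separates $X$ from $Y$, or*

*(ii) has nonexpansive gates and separates $X$ from $Y$.*

*Then $N\ge2^{\lfloor L/d\rfloor-1}$.*

**Proof.** By Lemma 3.1, it suffices to treat case (i). Put $r=\lfloor L/d\rfloor$. We may assume $r\ge1$, since the bound is trivial otherwise.

Variables and constants receive fixed tables of width $r$. The table of a variable $e$ is $1$ on the sets that contain $e$ and $0$ on the others. It represents $z_e$ exactly, because $\{e\}\in\mathcal K_r$. A constant receives the constant table.

Now let $A=(\alpha_g)_g$ assign a table of width $r$ to every gate. For a gate $g$ with arguments $h_1,\dots,h_k$, define a table $\gamma_g^A$ of width $L$ by
$$\gamma^A_g(M)=\varphi_g\bigl(\hat\alpha_{h_1}(M),\dots,\hat\alpha_{h_k}(M)\bigr),\qquad M\in\mathcal K_L .$$
The gate functions are nondecreasing, and $R$ is order-preserving by Lemma 3.4. So $A\mapsto(R\gamma_g^A)_g$ is an order-preserving map of $[0,1]^{N|\mathcal K_r|}$ into itself. By Fact 2.3 it has a fixed point. Fix one, and drop the superscript. Then
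$$\alpha_g=R\gamma_g\qquad\text{for every gate } g. \tag{1}$$
These tables do not depend on the input. For an input $z$, let $v(z)=(\hat\alpha_g(z))_g\in[0,1]^N$.

**Claim 1.** *For every gate $g$ and input $z$, we have $\hat\gamma_g(z)\le F_z(v(z))_g$. Equality holds if $z\in\mathcal K$.*

**Proof of Claim 1.** Variables and constants are represented exactly, so
$$F_z(v(z))_g=\varphi_g\bigl(\hat\alpha_{h_1}(z),\dots,\hat\alpha_{h_k}(z)\bigr).$$
If $M\subseteq z$, then $\hat\alpha_{h_i}(M)\le\hat\alpha_{h_i}(z)$ for all $i$. This gives the inequality.

Let $z\in\mathcal K$. For each $i$, choose $K_i\in\mathcal K_r$ with $K_i\subseteq z$ and $\alpha_{h_i}(K_i)=\hat\alpha_{h_i}(z)$. Their union $M$ is a subset of $z$ with at most $dr\le L$ elements, so $M\in\mathcal K_L$. It satisfies $\hat\alpha_{h_i}(M)=\hat\alpha_{h_i}(z)$ for all $i$. Hence $\hat\gamma_g(z)\ge\gamma_g(M)=F_z(v(z))_g$. □ (Claim 1)

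Assume for a contradiction that $N2^{-r}<1/2$.

By (1), Lemma 3.6 applies to every gate. Since $N2^{-r}+1/3<1$, there is an $x\in X\cap\mathcal K$ such that $\hat\alpha_g(x)\ge\hat\gamma_g(x)$ for all $g$ and $\hat\alpha_o(x)=\alpha_o(\emptyset)$. By Claim 1, $F_x(v(x))\le v(x)$. Fact 2.3 gives
$$\mu_o(x)\le\hat\alpha_o(x)=\alpha_o(\emptyset). \tag{2}$$

Lemma 3.5 also applies to every gate. Since $N2^{-r}<\Pr[\mathbf y\in Y]$, there is a $y\in Y$ such that $\hat\alpha_g(y)\le\hat\gamma_g(y)$ for all $g$. By Claim 1, $v(y)\le F_y(v(y))$. Fact 2.3 gives
$$\alpha_o(\emptyset)\le\hat\alpha_o(y)\le\nu_o(y). \tag{3}$$

Together, (2) and (3) yield $\mu_o(x)\le\nu_o(y)$, which contradicts firm separation. □ (Theorem 3.7)

### 3.4. Perfect Matching and a Function in NP

Let $n\ge2$, and let $E$ be the edge set of $K_{n,n}$. Let $X_n$ be the set of perfect matchings. Let $Y_n$ be the set of subgraphs that have a vertex cover of at most $n/2$ vertices. No graph in $Y_n$ has a matching with more than $n/2$ edges.

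Take $\mathcal K$ to be the family of all matchings, and let $\mathbf x$ be uniform on $X_n$. Let $\mathbf u$ contain each of the $2n$ vertices independently with probability $1/8$, and let $\mathbf y$ consist of all edges with an endpoint in $\mathbf u$. The expected size of $\mathbf u$ is $n/4$, so Markov's inequality gives $\Pr[\mathbf y\in Y_n]\ge1/2$.

**Lemma 3.8.** *There is a constant $c>0$ such that $(\mathbf x,\mathbf y)$ is $L$-hard for every integer $1\le L\le c\,n^{1/3}/\log^{2/3}n$.*

**Proof.** Let $\Delta=n/8$ and $\varepsilon=n^{-4L}$. Choose $c$ so small that the bound on $L$ implies
$$3L\,(40BL\log n)^2\le n/8. \tag{4}$$
We have $|\mathcal K_L|\le(n^2+1)^L\le n^{3L}$, and hence $\varepsilon|\mathcal K_L|\le2^{-L}$.

Let $1\le\ell\le L$. By (4), $\ell\le n/2$. So a matching with $\ell$ edges lies in $\mathbf x$ with probability
$$(n-\ell)!/n!\le(2/n)^\ell=(4\Delta)^{-\ell}.$$
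This is part 1 of Definition 3.3.

For part 2, let $\mathcal F$ consist of at least $\Delta^\ell$ matchings with $\ell$ edges. Give the vertices independent uniform labels from $\{1,\dots,\ell\}$. Call a member of $\mathcal F$ *aligned* if the two ends of each edge have the same label and different edges have different labels. Each member is aligned with probability $\ell!/\ell^{2\ell}\ge(3\ell)^{-\ell}$. Since $\log(2\ell/\varepsilon)\le5L\log n$, inequality (4) shows that some labeling has at least
$$\bigl(\Delta/(3\ell)\bigr)^\ell\ge\bigl(8B\log(2\ell/\varepsilon)\bigr)^{2\ell}$$
aligned members. Fix such a labeling.

An aligned matching $M$ is determined by its vertex set $V(M)$, because it pairs the two vertices of each label. Apply Lemma 2.8 to these vertex sets, with $k=2\ell$ and $p=1/8$. We obtain a family $\mathcal F'$ of aligned matchings whose vertex sets form a $(\mathbf u,\varepsilon)$-sunflower, with core $W$ say.

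Let $K$ be the set of pairs of distinct vertices of $W$ with equal labels. For every $M\in\mathcal F'$, the edges of $M$ with both ends in $W$ are exactly the members of $K$. As $W\subsetneq V(M)$, we have $K\subsetneq M$. If $V(M)\subseteq W\cup\mathbf u$, then every edge of $M\setminus K$ has an end in $\mathbf u$, and so $M\subseteq K\cup\mathbf y$. Thus $\mathcal F'$ is a $(\mathbf y,\varepsilon)$-sunflower with core $K$. □ (Lemma 3.8)

This gives the main lower bound.

**Theorem 3.9.** *There is a constant $c>0$ with the following property. Suppose that a circuit of size $N$ and fan-in $d$ firmly separates $X_n$ from $Y_n$, or has nonexpansive gates and separates $X_n$ from $Y_n$. Then*
$$\log N\ \ge\ \frac{c\,n^{1/3}}{d\,\log^{2/3}n}-2 .$$

**Proof.** Take $c$ from Lemma 3.8, and put $t=c\,n^{1/3}/\log^{2/3}n$. If $t<1$, there is nothing to prove. Otherwise apply Theorem 3.7 with $L=\lfloor t\rfloor$, and note that $\lfloor L/d\rfloor=\lfloor t/d\rfloor>t/d-1$. □ (Theorem 3.9)

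A function in NP gives a larger exponent. Let $q\ge4$ be prime, let $E=\mathbb F_q^2$, and let $k=\lfloor q/(2\log q)\rfloor$. Andreev's function $f_q$ has $m=q^2$ variables. It accepts $z\subseteq E$ if $z$ contains the graph of a polynomial over $\mathbb F_q$ of degree less than $k$.

**Theorem 3.10.** *There is a constant $c'>0$ with the following property. Suppose that a circuit of size $N$ and fan-in $d$ firmly separates $f_q^{-1}(1)$ from $f_q^{-1}(0)$, or has nonexpansive gates and separates them. Then $\log N\ge c'q/(d\log q)-2$. In particular, a SSG with inputs that accepts exactly $f_q^{-1}(1)$ has $2^{\Omega(\sqrt m/\log m)}$ positions.*

**Proof.** Let $\mathcal K$ consist of all subsets of $E$. Let $\mathbf x$ be the graph of a uniformly random polynomial of degree less than $k$, and let $\mathbf y$ be a uniformly random subset of $E$. Then $\Pr[f_q(\mathbf y)=1]\le q^k2^{-q}\le1/2$.

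Put $c'=1/(40B)$ and $L=\lfloor c'q/\log q\rfloor\le k$. We may assume $L\ge1$. Let $\Delta=q/4$ and $\varepsilon=q^{-4L}$. As before, $\varepsilon|\mathcal K_L|\le2^{-L}$.

The values of the random polynomial at any $k$ distinct points are independent and uniform. So a set of size $\ell\le L$ lies in $\mathbf x$ with probability at most $q^{-\ell}=(4\Delta)^{-\ell}$. Also $2B\log(\ell/\varepsilon)\le10BL\log q\le\Delta$, so Lemma 2.8 with $p=1/2$ gives part 2 of Definition 3.3. The pair is therefore $L$-hard, and Theorem 3.7 applies. The last assertion follows from Fact 2.6. □ (Theorem 3.10)

### 3.5. Consequences for Games and Machines

Write $h(n)=n^{1/3}/\log^{2/3}n$. The first consequence restates Theorem 3.9 for games.

**Corollary 3.11.** *If the value of a SSG with inputs is larger on every graph of $X_n$ than on every graph of $Y_n$, then the game has $2^{\Omega(h(n))}$ positions. In particular, this holds if it accepts exactly the subgraphs of $K_{n,n}$ that have a perfect matching.*

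**Proof.** By Fact 2.6, the circuit of the game separates $X_n$ from $Y_n$. Its gates are nonexpansive and have fan-in two. □ (Corollary 3.11)

Theorem 3.9 does not depend on the precision of the numbers in a circuit, so it survives passage to a limit.

**Corollary 3.12.** *Consider a turn-based stochastic game with two moves at each position, in which the reward at each position is a nondecreasing real function of one edge variable. Suppose that its discounted value for some discount factor, or its mean-payoff value, is larger on every graph of $X_n$ than on every graph of $Y_n$. Then it has $2^{\Omega(h(n))}$ positions.*

**Proof.** Rescale the rewards $\rho_i$ to $[0,1]$ by one increasing affine map. The normalized discounted values form the unique solution of the equations
$$v_i=\lambda\rho_i(z_{e_i})+(1-\lambda)\,\mathrm{op}_i(v_{i'},v_{i''}).$$
Here $i'$ and $i''$ are the successors of $i$, and $\mathrm{op}_i$ is a maximum, a minimum or an average. These equations form a circuit of fan-in three with a unique stable solution, so Theorem 3.9 applies.

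The mean-payoff value is the limit of the normalized discounted values as $\lambda\to0$ [LL69]. There are finitely many inputs, so strict separation in the limit implies strict separation for some $\lambda>0$. □ (Corollary 3.12)

We next turn to Condon's machines. In the spirit of Grigni and Sipser [GS92], call a randomized alternating Turing machine *monotone* if it is told the input length and has only one other way to access the input. This is a halting state in which it accepts exactly when the bit addressed by its work tape is $1$. An input is accepted if the optimal acceptance probability exceeds $1/2$.

**Corollary 3.13.** *A monotone randomized alternating Turing machine that decides perfect matching in subgraphs of $K_{n,n}$ uses space $\Omega(h(n))$, whatever its running time.*

**Proof.** In space $s$, the configurations form a SSG with inputs that has $2^{O(s+\log n)}$ positions. Its graph depends only on $n$. Apply Corollary 3.11. □ (Corollary 3.13)

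Finally, we compare turn-based games with simultaneous moves and with linear programming.

**Corollary 3.14.** *A SSG with inputs has $2^{\Omega(h(n))}$ positions in each of the following cases.*

1. *Its variables are the entries of an $n^2\times2n$ matrix. On every $0/1$ matrix, its value differs by less than $1/(6n)$ from the value of the matrix game in which the row player maximizes.*
2. *Its variables are edge weights of $K_{n,n}$. On all $0/1$ weights, its value differs by less than $1/4$ from the maximum weight of a matching divided by $n$.*

**Proof.** For part 1, index the rows by the edges of $K_{n,n}$ and the columns by its vertices. Substitute $z_e$ for the entry $(e,w)$ if $w$ is an end of $e$, and substitute $0$ otherwise.

If $z\in X_n$, the row player secures $1/n$ by choosing a uniform edge of $z$. If $z\in Y_n$, let $U$ be a vertex cover of $z$ with $|U|\le n/2$. The column player chooses a uniform vertex outside $U$. There are at least $3n/2$ such vertices, and each edge of $z$ contains at most one of them. So the matrix game has value at most $2/(3n)$. The gap is at least $1/(3n)$, and Corollary 3.11 applies.

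For part 2, the quantity being approximated equals $1$ on $X_n$ and is at most $1/2$ on $Y_n$. Again Corollary 3.11 applies. □ (Corollary 3.14)

For comparison, a matrix game with at most $m$ rows and columns can be approximated to within $\delta$ by an acyclic SSG of size $m^{O(\delta^{-2}\log m)}$. In that game MAX picks a small multiset of rows, MIN picks a column, and chance picks a row from the multiset [Alt94, LY94]. Part 1 shows that no use of cycles can replace this construction by one of size polynomial, or even quasipolynomial, in $m$ and $1/\delta$.
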